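# The Price of Memory Dimension in Memory-Limited Linear-Quadratic-Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-limited partially observable stochastic control describes the memory of a controller by a noisy $d$-dimensional diffusion whose drift has a quadratic cost. Its optimality conditions do not say how much performance a given dimension can deliver. We study this question for the finite-horizon LQG problem, over nonlinear controllers, as the price $\epsilon$ of the drift tends to zero. We assume constant coefficients, a nondegenerate initial state, nondegenerate noise in the memory, and a deterministic initial memory. We also assume a minimal Kalman controller whose order $n$ exceeds the number $r$ of observation channels entering the memory. For every $d>r$, we prove that the excess over the full-history optimum is $\epsilon^{\alpha+o(1)}$ with an explicit exponent. For $r=1$,

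$$\alpha=\min\left\{\frac23,\ \frac{2d-1}{2d-2+n+\frac12\left(1+\frac12+\dots+\frac1{n-1}\right)}\right\}.$$

A single memory variable also approaches the full-history optimum, but only at the rate $(\log(1/\epsilon))^{-2+o(1)}$. In the remaining case $d=r\ge2$, we prove a polynomial rate without determining its exponent.

## I. INTRODUCTION

A controller with incomplete information must keep a summary of its observations. In a small device or a cell, this summary is held by a few noisy variables, and moving them takes effort. A basic design question is how many variables are needed and what each additional variable is worth.

Tottori and Kobayashi [1] introduced memory-limited partially observable stochastic control (ML-POSC) to treat memory size, noise, and cost together. For the linear-quadratic-Gaussian (LQG) problem, they derived an affine controller from a partially observable Riccati equation. Later work interpreted their conditions as a minimum principle, which is necessary but in general not sufficient [2], and studied phase transitions in a related model [3].

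These results leave the role of the dimension unresolved. The optimization is not convex, so a stationary point gives no lower bound on the cost. Counting dimensions gives none either, because a nonlinear memory can pack several numbers into one variable. What limits this packing is the effort needed to protect and update the digits while noise and observations keep arriving.

In this work, we quantify that limit. We compare ML-POSC with the Kalman controller that sees the whole history of the signal entering the memory. Under assumptions (A1)–(A3) below, and for one observation channel, the least effort needed to follow this controller with root-mean-square error $\delta$ is as follows. Here $\mathsf H_m=1+\frac12+\dots+\frac1m$ and $d^*=n-\frac12+\frac12\mathsf H_{n-1}$.

| Memory dimension | Least effort |
|---|---|
| $d=1$ | $\exp(\delta^{-1+o(1)})$ |
| $2\le d\le d^*$ | $\delta^{-(2n-2+\mathsf H_{n-1})/(2d-1)+o(1)}$ |
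| $d\ge d^*$ | $\delta^{-1+o(1)}$ |

Thus the second variable gives an exponential improvement. Further variables improve the exponent until $d=n+\frac12\log n+O(1)$, which is beyond the dimension of the Kalman filter when $n\ge3$. We also obtain the exact exponent for $r$ channels whenever $d>r$.

Several earlier lines of work are related. Fixed-order compensation [4] restricts the controller to be linear. Witsenhausen [5] showed that linear laws can fail without perfect recall, and Mitter and Sahai [6] obtained unbounded gains by quantization. Other work limits an information rate [7], a window length [8], [9], a number of bits [10], or the dimension of a noiseless buffer [11]. These models do not charge for steering a memory that diffuses in continuous time.

Our proofs borrow several ideas. Adding up information over time scales is in the spirit of the streaming lower bound for the coin problem [12]. The one-dimensional bound uses the noncrossing principle behind [13]. The construction uses subtractive dither [14], carries a residual as in sigma-delta modulation, and routes through random intermediate points as in [15].

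Sec. II reviews the problem and reduces it to a trade-off between accuracy and effort. Sec. III states the results, and Sec. IV specializes them to one channel. Sec. V concludes. The proofs are in the Appendix.

## II. REVIEW OF THE LQG PROBLEM WITH MEMORY LIMITATION

### A. Problem formulation

We use the model of [1, Sec. VI-A] with constant coefficients and horizon normalized to $1$. The state $x_t\in\mathbb R^n$, the observation $y_t$, and the memory $z_t\in\mathbb R^d$ satisfy

$$
\begin{aligned}
dx_t&=(Ax_t+Bu_t)dt+\sigma\,d\omega_t,\\
dy_t&=Hx_tdt+\gamma\,d\nu_t,\\
dz_t&=v_tdt+\kappa\,dy_t+\eta\,d\xi_t.
\end{aligned}\tag{1}
$$

The standard Wiener processes $\omega,\nu,\xi$ and $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ are independent. The controls are $u_t=u(t,z_t)$ and $v_t=v(t,z_t)$. They are *admissible* if they are Borel and have at most linear growth in $z$, uniformly in $t$. The growth constant is arbitrary. The objective is

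$$J_\epsilon[u,v]=\mathbb E\left[\int_0^1\left(x_t^TQx_t+u_t^TRu_t+\epsilon\,v_t^TMv_t\right)dt+x_1^TPx_1\right],\tag{2}$$

where $Q,P\succeq O$ and $R,M\succ O$. We assume the following.

**(A1)** $\Sigma_0\succ O$, $\ \kappa\gamma\gamma^T\kappa^T+\eta\eta^T\succ O$, and $z_0=0$.

**(A2)** The number of channels $r:=\operatorname{rank}(\kappa H)$ satisfies $1\le r<n$.

Note that $r\le d$. Let $J_0$ be the optimal cost when there is no memory cost and $u_t$ may depend on the entire history of $\kappa y+\eta\xi$. We study the excess cost

$$\Delta(\epsilon):=\inf_{u,v}J_\epsilon[u,v]-J_0 .$$

### B. Problem reformulation

After an invertible linear change of $z$, the memory equation is

$$dz_t=v(t,z_t)dt+dY_t.\tag{3}$$

Here $Y$ is a standard Wiener process plus the drift $(\bar Hx_t,0)$, and $\bar H\in\mathbb R^{r\times n}$ has rank $r$. We write $\bar Y$ and $\bar z$ for the first $r$ coordinates, and $\mathcal F_t$ for the filtration of $Y$.

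An equation with bounded measurable drift and identity diffusion has a pathwise unique strong solution [16]. By localization, $z$ is a nonanticipative functional of $Y$. The closed-loop law $\mathbb P$ is obtained from the Wiener law $\mathbb Q$ of $Y$ by Girsanov's theorem.

Let $\Sigma(t)$ and $\Psi(t)$ solve the usual filter and control Riccati equations. Put $G=\Sigma\bar H^T$ and $L=R^{-1}B^T\Psi$. The estimate $\hat x_t=\mathbb E[x_t|\mathcal F_t]$ satisfies

$$d\hat x_t=\big((A-G\bar H)\hat x_t+Bu_t\big)dt+G\,d\bar Y_t,\qquad dY_t=(\bar H\hat x_t,0)dt+dW_t,\tag{4}$$

where $W$ is the innovation Wiener process. Completion of squares [17] gives

$$J_\epsilon-J_0=\mathbb E\int_0^1\left[(u+L\hat x)^TR(u+L\hat x)+\epsilon\,v^TMv\right]dt.$$

Let $\Phi$ be the fundamental matrix of $A-BL-G\bar H$, with $\Phi(0)=I$. The Kalman controller is $u_t=f(t)X_t$, where

$$f=-L\Phi,\qquad g=\Phi^{-1}G,\qquad X_t=\mu_0+\int_0^tg(s)\,d\bar Y_s.$$

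The functions $f,g$ are real analytic. Since $\Sigma(t)\succ O$, the matrix $g(t)$ always has rank $r$. Our last assumption says that the Kalman controller has no redundant state.

**(A3)** No constant vector $w\neq0$ satisfies $fw\equiv0$ or $w^Tg\equiv0$.

This is an open condition. It holds, for example, when $(A,\bar H)$ is observable, $B=R=I$, $\sigma=O$, $Q=O$, and $P=pI$ with small $p>0$. In that case $f(1)$ is invertible, and $g(t)\to\Sigma_0e^{A^Tt}\bar H^T$ as $p\to0$.

Define the distortion and the effort by

$$\mathcal D=\mathbb E\int_0^1|u_t-fX_t|^2dt,\qquad \mathcal E=\mathbb E\int_0^1|v_t|^2dt .$$

The difference $\zeta=\hat x-\Phi X$ starts at zero and satisfies

$$\dot\zeta=(A-G\bar H)\zeta+B(u-fX),\qquad u+L\hat x=(u-fX)+L\zeta.\tag{5}$$

By Gronwall's inequality, the $L^2[0,1]$ norms of $u-fX$ and $u+L\hat x$ are comparable. Hence, with constants independent of the controller and of $\epsilon$,

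$$J_\epsilon-J_0\asymp\mathcal D+\epsilon\,\mathcal E.\tag{6}$$

It therefore suffices to find the least effort

$$E(\delta):=\inf\{\mathcal E:\ \mathcal D\le\delta^2\}.$$

The case $r=n$, excluded by (A2), is simple. There $\bar z=g^{-1}(X-\mu_0)$ solves (3) with a linear drift, so $\Delta(\epsilon)=O(\epsilon)$.

## III. THE PRICE OF MEMORY DIMENSION

### A. Depths of the Kalman controller

Let $\mathcal V_k(t)$ be the column span of $g(t),g'(t),\dots,g^{(k)}(t)$. Its dimension has a constant value $n_k$ outside a finite set, and $n_0=r$. If $n_{k+1}=n_k<n$, then $\mathcal V_k$ is constant on an interval, which contradicts (A3). Thus $n_k$ increases strictly until it reaches $n$.

Define the *depths* $k_i=\min\{k:n_k\ge i\}$ for $i=1,\dots,n$. The depth counts the integrations that separate a direction of the filter from the observation. In particular, $k_1=\dots=k_r=0$ and $k_{r+1}=1$. Put

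$$\Gamma=\sum_{i=r+1}^n\left(1+\frac1{2k_i}\right),\qquad \beta=\max\left\{1,\frac{2\Gamma}{2d-r}\right\}.\tag{7}$$

Below, $c,C>0$ depend only on the data of the problem, including $d$.

### B. Derivation of the least effort

**Theorem 1.** *Assume (A1)–(A3). As $\delta\to0$:*

1. *$E(\delta)\ge c/\delta$.*
2. *$E(\delta)\ge\delta^{-\beta+o(1)}$.*
3. *If $d=1$, then $E(\delta)\ge e^{c/\delta}$.*

*Proof.* See Appendices A and B. ∎

**Theorem 2.** *Assume (A1)–(A3). As $\delta\to0$:*

1. *If $d>r$, then $E(\delta)\le\delta^{-\beta+o(1)}$.*
2. *If $d=1$, then $E(\delta)\le\exp(\delta^{-1+o(1)})$.*
3. *If $d=r\ge2$, then $E(\delta)\le\delta^{-C}$.*

*Proof.* See Appendix C. ∎

The following count explains (7). Effort $\mathcal E$ lets each variable range over a distance $\mathcal E^{1/2}$ and resist noise at the scale $\mathcal E^{-1/2}$. The memory therefore has about $\mathcal E^d$ cells.

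Errors accumulate as a martingale, so a time window of length $\tau$ may contribute an error of only $\delta\sqrt\tau$. During this window, a direction of depth $k\ge1$ moves by $\tau^{k+1/2}$. The two quantities agree at $\tau=\delta^{1/k}$. This direction must therefore be stored with precision $\delta^{1+1/(2k)}$, although the output needs only precision $\delta$. Each direction of depth zero uses $\mathcal E^{1/2}$ cells. The resulting condition is $\mathcal E^{r/2}\delta^{-\Gamma}\le\mathcal E^d$.

One dimension has a further obstruction. Two runs of an accurate controller that have separated are unlikely to meet again. On a line, they then keep their order. The memory is forced to retain a fixed amount of information from each of about $1/\delta$ windows.

### C. Derivation of the excess cost

**Theorem 3.** *Assume (A1)–(A3), and put*

$$\alpha=\frac2{2+\beta}=\min\left\{\frac23,\ \frac{2d-r}{2d-r+\Gamma}\right\}.$$

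*As $\epsilon\to0$,*

$$
\Delta(\epsilon)=
\begin{cases}
\epsilon^{\alpha+o(1)}, & d>r,\\[2pt]
(\log(1/\epsilon))^{-2+o(1)}, & d=1.
\end{cases}
$$

*If $d=r\ge2$, then $\epsilon^{\alpha+o(1)}\le\Delta(\epsilon)\le\epsilon^{c}$.*

*Proof.* See Appendix D. ∎

### D. Comparison with affine controllers

Let $\Delta_{\rm aff}(\epsilon)$ be the excess cost over admissible controllers that are affine in $z$.

**Theorem 4.** *Assume (A1)–(A3). For small $\epsilon$, we have $\Delta_{\rm aff}(\epsilon)\ge c\sqrt\epsilon$. If $d<n$, we have $\Delta_{\rm aff}(\epsilon)\ge c$. For every $d$, the ratio $\Delta_{\rm aff}(\epsilon)/\Delta(\epsilon)$ tends to infinity.*

*Proof.* See Appendix E. ∎

The partially observable Riccati equation of [1] produces an affine controller. Under our assumptions, it therefore does not give a global minimizer when $\epsilon$ is small.

## IV. EXAMPLE: ONE OBSERVATION CHANNEL

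If $r=1$, then $k_i=i-1$ and $\Gamma=n-1+\frac12\mathsf H_{n-1}$. Theorem 3 determines the rate in every dimension. The exponent $\alpha$ depends only on $n$ and $d$.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $n=2$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| $n=3$ | $12/23$ | $20/31$ | $2/3$ | $2/3$ |
| $n=4$ | $36/83$ | $60/107$ | $84/131$ | $2/3$ |

The exponent $2/3$ is reached exactly when $d\ge n-\frac12+\frac12\mathsf H_{n-1}$.

## V. CONCLUSION

Under (A1)–(A3), every memory dimension approaches the full-history optimum as the drift becomes cheap. The dimension determines the rate. The rate is logarithmic for $d=1$ and polynomial for $d\ge2$, and we found its exact exponent for $d>r$.

The exact exponent for $d=r\ge2$ remains open. Our controllers also use the freedom, allowed in [1], to choose arbitrary functions of time and memory. Time-independent controllers, a random initial memory, and nonlinear plants are not treated here.

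## APPENDIX

We write $\Lambda=\log(1/\delta)$, and $I(\cdot\,;\cdot)$ for mutual information. We use Pinsker's inequality and two other standard facts.

**(E1)** The law of a Wiener process with adapted drift $b$ has relative entropy at most $\frac12\mathbb E\int|b|^2dt$ with respect to Wiener measure. This also holds conditionally on the past.

**(E2)** For any two laws and any event $\mathsf A$, we have $\mathbb P(\mathsf A)\log(1/\mathbb P'(\mathsf A))\le \mathrm{KL}(\mathbb P\|\mathbb P')+\log2$.

### A. Preliminary lemmas

**Lemma 1.** *There are analytic row vectors $\lambda_1(t),\dots,\lambda_n(t)$ that form a basis for each $t\in[0,1]$. The first $r$ form a left inverse of $g(t)$, and*

$$\lambda_i(t)=\lambda_i(s)+\sum_lO\big(|t-s|^{\max\{1,k_i-k_l\}}\big)\lambda_l(s),\qquad \lambda_i(t)g(s)=O(|t-s|^{k_i}).\tag{8}$$

*There is an interval $\mathcal I\subset(1/4,1/2)$ on which $|\lambda_{r+1}g'|\ge c$ and, for $t\in\mathcal I$ and $0<\tau\le|\mathcal I|$,*

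$$\operatorname{Cov}_{\mathbb Q}\Big[\big(\tau^{-k_i-1/2}\lambda_i(t)(X_{t-\tau/2}-X_{t-\tau})\big)_{i}\Big]\succeq cI.\tag{9}$$

*Proof.* Apply Gram–Schmidt to the columns of $g,g',\dots$, discarding remainders that vanish identically. After its finitely many zeros are divided out, each other remainder can be normalized analytically. This gives an analytic orthonormal basis $q_i$ with $\mathcal V_k=\operatorname{span}\{q_i:k_i\le k\}$ outside a finite set.

Take the first $r$ rows from $(g^Tg)^{-1}g^T$, and put $\lambda_i=q_i^T$ for $i>r$. Then $\lambda_ig^{(k)}=0$ for $k<k_i$. Differentiating shows that $\lambda_i'$ annihilates $\mathcal V_{k_i-2}$. Hence $\lambda_i'$ is a combination of the $\lambda_l$ with $k_l\ge k_i-1$. Picard iteration of this linear system gives (8).

Choose $\mathcal I$ away from the finite exceptional set. For each $k$, the rows $\lambda_ig^{(k)}$ with $k_i=k$ are independent there. As $\tau\to0$, uniformly,

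$$\tau^{-k_i}\lambda_i(t)g(t-\tau s)\to(-s)^{k_i}\lambda_i(t)g^{(k_i)}(t)/k_i!.$$

These limits are independent in $L^2[1/2,1]$. Shrinking $\mathcal I$ gives (9). ∎

For the next two lemmas, fix an admissible controller with $\mathcal D\le\delta^2\le1$, and put $\bar{\mathcal E}=1+\mathcal E$. The drift of $\hat x$ in innovation form is $(A-BL)\hat x+B(u+L\hat x)$. Therefore

$$\mathbb E\sup_t|\hat x_t|^2\le C,\qquad \mathbb E\sup_{s\le q\le t}|\hat x_q-\hat x_s|^2\le C(t-s).\tag{10}$$

**Lemma 2.** *There are a function $\phi$ and martingales $N$ and $V\ge0$ on $[0,1/2]$ such that $\mathbb E|N_t|^2\le\mathbb EV_t\le C\delta^2$ and, for all $x'$,*

$$\phi(t,z_t,\hat x_t)=X_t+N_t,\tag{11}$$

$$|\phi(t,z_t,x')-\phi(t,z_t,\hat x_t)|\le C|x'-\hat x_t|\,e^{C|x'-\hat x_t|^2}\sqrt{V_t}.\tag{12}$$

*Both relations also hold at stopping times.*

*Proof.* By (A3), $\mathsf G=\int_{1/2}^1f^Tf\,dq$ is invertible. Put

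$$e=\mathsf G^{-1}\int_{1/2}^1f^T(u_q-fX_q)\,dq,\qquad N_t=\mathbb E[e|\mathcal F_t],\qquad V_t=\mathbb E[|e|^2|\mathcal F_t].$$

Then $\mathbb E|e|^2\le C\delta^2$. For $t\le1/2$, the variable

$$e+X_t=\mathsf G^{-1}\int_{1/2}^1f^T\big(u_q-f(X_q-X_t)\big)dq$$

is a functional of $z_t$ and the later increments of $Y$. By (4), the conditional law of these increments depends only on $(z_t,\hat x_t)$. Let $\phi$ be the corresponding expectation of the functional. This proves (11).

Now change $\hat x_t$ to $x'$, keeping $z_t$ fixed. Along a given path of $Y$, the processes $z$ and $u$ do not change. By (4), the drift of $Y$ changes by a deterministic function of size $O(|x'-\hat x_t|)$. The likelihood ratio $\mathcal L$ of the two laws therefore has conditional variance at most $e^{C|x'-\hat x_t|^2}-1$. The change in $\phi$ equals $\mathbb E[(\mathcal L-1)e|\mathcal F_t]$, so Cauchy–Schwarz gives (12). The last assertion follows from the strong Markov property. ∎

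Call $t\in\mathcal I$ *regular* if, for all $s\in[0,1/2]$,

$$\mathbb E|N_t-N_s|^2\le C\delta^2|t-s|,\qquad \Big|\mathbb E\int_s^t|v|^2dq\Big|\le C\bar{\mathcal E}|t-s|.$$

Apply the Hardy–Littlewood weak-type inequality to the measures $d\,\mathbb E|N_t|^2$ and $\mathbb E|v_t|^2dt$. For a large enough $C$, the regular times fill at least $9/10$ of $\mathcal I$.

**Lemma 3.** *Let $t$ be regular. For $s<t$, there is a function $\tilde X$ of $(\mathcal F_s,z_t)$ such that, for all $a>0$,*

$$\mathbb P\big(|\tilde X-X_t|>a\delta\sqrt{t-s}\big)\le C/a+C(t-s).\tag{13}$$

*For $0<h\le\min\{1/\bar{\mathcal E},1/4\}$,*

$$I(z_t;\mathcal F_{t-h})\le d\log(1/h)+C.\tag{14}$$

*Proof.* Take $\tilde X=\phi(t,z_t,\hat x_s)-N_s$. When $|\hat x_t-\hat x_s|\le1$, Lemma 2 gives

$$|\tilde X-X_t|\le|N_t-N_s|+C|\hat x_t-\hat x_s|\sqrt{V_t}.$$

The right side has mean at most $C\delta\sqrt{t-s}$. Markov's inequality and (10) give (13).

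Let $\mu$ be the law of $z_t$ given $\mathcal F_{t-h}$. Comparing two Gaussian densities,

$$
\begin{aligned}
I(z_t;\mathcal F_{t-h})&\le\mathbb E\,\mathrm{KL}\big(\mu\|\mathcal N(0,h^{-1}I)\big)\\
&\le\mathbb E\,\mathrm{KL}\big(\mu\|\mathcal N(z_{t-h},hI)\big)+d\log(1/h)+\tfrac h2\mathbb E|z_t|^2 .
\end{aligned}
$$

The first term is at most $C\bar{\mathcal E}h$ by (E1) and regularity. Also, $\mathbb E|z_t|^2\le C\bar{\mathcal E}$. This proves (14). ∎

### B. Proof of Theorem 1

**Part 1.** Fix a regular $t$. Put $\tau=C_1\delta$, $s=t-\tau$, and $\lambda=\lambda_{r+1}(t)$. Define

$$\Xi=\int_s^t\lambda g(q)\,d\bar z_q.$$

By (3) and (8),

$$\mathbb E|\Xi-\lambda(X_t-X_s)|\le C\tau^{3/2}(\bar{\mathcal E}\tau)^{1/2}.$$

For $\varrho>0$, let $\mathsf A=\{|\Xi-\lambda(\tilde X-X_s)|\le\varrho\tau^{3/2}\}$. Then (13) gives

$$\mathbb P(\mathsf A)\ge1-C\varrho^{-1}\big(C_1^{-1}+(\bar{\mathcal E}\tau)^{1/2}\big)-C\tau .$$

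Suppose for a moment that the increments of $z$ on $[s,t]$ were Wiener and independent of $\mathcal F_s$. Since $\lambda g(q)=(q-t)\lambda g'(t)+O(\tau^2)$, the variable $\Xi$ would be Gaussian given $(\mathcal F_s,z_t)$, with variance at least $c\tau^3$. The event $\mathsf A$ would then have probability at most $C\varrho$. By (E1) and Pinsker's inequality,

$$\mathbb P(\mathsf A)\le C\varrho+C(\bar{\mathcal E}\tau)^{1/2}.$$

Choose $\varrho$ small and then $C_1$ large. For small $\delta$, the two bounds force $\bar{\mathcal E}\tau\ge c$.

**Part 2.** By Part 1, we may assume $\beta>1$. Suppose that, along a sequence $\delta\to0$, there are controllers with $\mathcal D\le\delta^2$ and $\bar{\mathcal E}\le\delta^{-b}$, where $b\ge1$. We show that $b\ge\beta$.

Fix an integer $S\ge\max\{b,2\}$ and a regular $t$. Put $h=\delta^b$, $K=h^{-1/S}$, and $\tau_j=hK^j$. For $0\le j\le S-2$, let

$$s=t-\tau_{j+1},\qquad s'=t-\tau_j,\qquad \mathcal A_j=\{i:\tau_j^{k_i}\ge K\delta\}.$$

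For $i\in\mathcal A_j$, we have $\delta\sqrt{\tau_{j+1}}\le\tau_j^{k_i+1/2}$. By (8), we also have $\mathbb E|\lambda_i(t)(X_t-X_{s'})|\le C\tau_j^{k_i+1/2}$. Hence (13) shows that the event

$$\mathsf A_j=\big\{|\lambda_i(t)(\tilde X-X_{s'})|\le\Lambda\tau_j^{k_i+1/2}\ \text{ for all }i\in\mathcal A_j\big\}$$

has probability $1-o(1)$.

Let $\mathbb P'$ keep the joint law of $(\mathcal F_s,z_t)$, and make the increments of $Y$ on $[s,s']$ an independent Wiener process. By (9),

$$\mathbb P'(\mathsf A_j)\le(C\Lambda)^n\prod_{i\in\mathcal A_j}K^{-k_i-1/2}.$$

By (E1) and (10), $\mathrm{KL}(\mathbb P\|\mathbb P')\le I(z_t;\mathcal F_{s'}|\mathcal F_s)+C$. Thus (E2) gives

$$I(z_t;\mathcal F_{s'}|\mathcal F_s)\ge\Big(\sum_{i\in\mathcal A_j}(k_i+\tfrac12)-o(1)\Big)\log K .$$

Each $i\le r$ belongs to all $S-1$ sets $\mathcal A_j$. Each $i>r$ belongs to at least $S/(bk_i)-3$ of them. Sum over $j$, and use the chain rule and (14). After division by $\log(1/h)=S\log K$,

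$$\frac r2+\frac\Gamma b-\frac CS\le d+o(1).$$

Let $\delta\to0$ and then $S\to\infty$. This gives $b\ge2\Gamma/(2d-r)=\beta$.

**Part 3.** Here $d=r=1$, so $k_1=0$ and $k_2=1$. Fix a regular $t^*$ in the last quarter of $\mathcal I$. Let $s$ be regular and in the first half of $\mathcal I$, and put $\tau=C_1\delta$. Run two copies of the system that agree until $s$ and are conditionally independent given $\mathcal F_s$. Primes denote the second copy. We claim that, for large $C_1$,

$$\mathbb P\big(z_t=z'_t\text{ for some }t\in[s+\tau,t^*]\big)\le0.2.\tag{15}$$

Apply Doob's inequality, (10), and a union bound over dyadic multiples of $\tau$. There is a constant $C_2$, independent of $C_1$, such that with probability at least $0.9$ both copies satisfy $\sup V\le C_2\delta^2$, $\sup|\hat x|\le C_2$, and

$$\delta^{-1}|N_{s+q}-N_s|+|\hat x_{s+q}-\hat x_s|\le C_2\sqrt q\,(q/\tau)^{1/4}\qquad(\tau\le q\le t^*-s).$$

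Put $Z=X-X'$. On this event, (11) and (12) at the first meeting time $s+q\ge s+\tau$ give

$$|Z_{s+q}|\le C\,C_1^{-1}(\tau/q)^{3/4}q^{3/2}.\tag{16}$$

We first bound the probability of (16) when the two inputs after $s$ are independent Wiener processes. Fix $q$ and $\varrho\le1$. Cover $[s+q,s+2q]\cap\mathcal I$ by $O(1/\varrho)$ intervals of length $\varrho q$. Consider one such interval, with left endpoint $t$, and let $O_i$ be the oscillation of $\lambda_i(t)Z$ on it.

The variables $O_1,O_2$ are independent of $Z_t$. By (8), their $L^2$ norms are at most $C(\varrho q)^{1/2}$ and $C(\varrho q)^{3/2}$. If $|Z|\le\varrho q^{3/2}$ somewhere in the interval, then $|\lambda_i(t)Z_t|\le C\varrho q^{3/2}+O_i$ for $i=1,2$. By (9), this has probability at most

$$C\,\mathbb E\big[(\varrho+q^{-1/2}O_1)(\varrho+q^{-3/2}O_2)\big]\le C\varrho^{3/2}.$$

The whole dyadic range therefore contributes at most $C\sqrt\varrho$. Summing over $q=2^p\tau$, the Wiener probability that (16) ever occurs is at most $CC_1^{-1/2}$. The actual inputs have bounded relative entropy by (E1) and (10). By (E2), the actual probability is at most $0.1$ for large $C_1$. This proves (15).

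Continuous paths on a line keep their order unless they meet. Thus (15) implies

$$\mathbb E\big[\operatorname{sign}(z_{s+\tau}-z'_{s+\tau})\operatorname{sign}(z_{t^*}-z'_{t^*})\big]\ge0.6.$$

Let $\mu,\mu'$ be the laws of $z_{t^*},z'_{t^*}$ given the respective histories up to $s+\tau$. Let $\bar\mu$ be their common law given $\mathcal F_s$. The function $\operatorname{sign}(z-z')$ has mean zero under $\bar\mu\otimes\bar\mu$. The left side above is therefore at most $2\,\mathbb E\|\mu-\bar\mu\|_1$. Pinsker's inequality gives

$$I(z_{t^*};\mathcal F_{s+\tau}|\mathcal F_s)\ge0.045.$$

The first half of $\mathcal I$ contains at least $c/\tau$ regular times that are $\tau$ apart. Sum over these times, and apply (14) with $h=\min\{1/\bar{\mathcal E},|\mathcal I|/8\}$. This gives $c/\delta\le\log\bar{\mathcal E}+C$. ∎

### C. Proof of Theorem 2

We construct a quantized filter, place its states in $\mathbb R^d$, and realize its transitions by a drift. We then close the loop. A probability is called *negligible* if it is $O(\delta^a)$ for every $a$.

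#### Step 1: A quantized filter

Let $1/h$ be an integer with $\delta^{C}\le h\le\delta$. Put $t_m=mh$ and $\ell=\sqrt h$. Define

$$\theta_i=h\quad(i\le r),\qquad \theta_i=h\lceil\delta^{1/k_i}/h\rceil\quad(i>r),$$

$$w_i(\tau)=\max\{\tau,\theta_i\}^{k_i+1/2},\qquad \rho_i=\theta_i^{k_i+1/2}.$$

For $h\le\tau\le1$, these satisfy

$$w_i(\tau)\ge\delta\max\{\tau,\theta_i\}^{1/2},\qquad \rho_l\le C\delta\sqrt{\theta_l}\quad(l>r).\tag{17}$$

Coordinate $i$ is *refreshed* at the multiples of $\theta_i$. Let $\Theta_m$ be the matrix whose $i$th row is $\lambda_i$ evaluated at the last refresh time not after $t_m$. For small $\delta$, its inverse is bounded. Let $b_{i,m}$ be the columns of the inverse, and put $g_m=(b_{1,m},\dots,b_{r,m})$. By (8), $\Theta_mg(t)=\binom{I_r}{O}+O(\delta)$ for $|t-t_m|\le h$. Hence

$$g_m=g(t)+O(\delta)\qquad(|t-t_m|\le h).\tag{18}$$

At each refresh of coordinate $i$, draw an independent shift uniformly from $[0,\rho_i)$. Let $\mathcal L_m$ be the set of $\chi$ for which each $(\Theta_m\chi)_i$ lies in $\rho_i\mathbb Z$ plus its current shift.

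The filter has a register $\chi_m\in\mathcal L_m$ and a residual $a_m\in\mathbb R^r$. Start with $\chi_{-1}=\mu_0$ and $a_0^-=0$. For $m\ge1$, put $a_m^-=a_{m-1}+\bar Y_{t_m}-\bar Y_{t_{m-1}}$. Define $\chi_m$ by rounding each coordinate to the nearest lattice value:

$$\Theta_m(\chi_{m-1}+g_ma_m^--\chi_m)=(a_m,e_{r+1,m},\dots,e_{n,m}).\tag{19}$$

For $i>r$, the $i$th row of $\Theta_m$ annihilates $g_m$. Thus $e_{i,m}$ does not depend on $a_m^-$, and it vanishes unless coordinate $i$ is refreshed. The estimate is

$$\hat X_t=\chi_m+g_m(a_m+\bar Y_t-\bar Y_{t_m})\qquad(t_m\le t<t_{m+1}).$$

Put $s_0=he^{-\Lambda^2}$. We claim that, under $\mathbb Q$ and the law of the shifts, the following hold outside an event of negligible probability.

- **(G1)** $|Y_{t_m+s}-Y_{t_m}|_\infty\le\Lambda\sqrt{s+s_0}$ for $0\le s\le h$, and $|a_m|_\infty\le\ell/2-2\Lambda\sqrt{s_0}$.
- **(G2)** $|\chi_m|\le\Lambda$ and $|\hat X_t-X_t|\le\Lambda\delta$.
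- **(G3)** $|\lambda_i(t_k)(\chi_m-\chi_k)|\le(\Lambda-1)w_i(\tau)$ whenever $\tau\in h\mathbb Z\cap[h,1]$ and $0\le t_m-t_k\le2\tau$.

Because each shift is fresh, the components of $a_m$ and the refreshed errors $e_{i,m}$ are centered and uniform. They are independent of one another and of $Y$. Condition (G1) follows from this and a Gaussian maximal bound on $O(\Lambda^2)$ dyadic scales per step.

By (19), the increment of $\hat X-X$ from $t_{m-1}$ to $t_m$ is

$$\int_{t_{m-1}}^{t_m}(g_m-g)\,d\bar Y+(g_m-g_{m-1})a_{m-1}-\sum_{l>r}e_{l,m}b_{l,m}.\tag{20}$$

By (17) and (18), $\hat X_{t_m}-X_{t_m}$ is sub-Gaussian with scale $C\delta$. Between grid times, the additional error is $O(\delta\Lambda\ell)$ by (G1) and integration by parts. Since $X$ is Gaussian with bounded mean and variance, (G2) follows.

For (G3), put $s=t_k$ and write $\chi_m=X_{t_m}+(\hat X-X)_{t_m}-g_ma_m$. Each contribution to $\lambda_i(s)(\chi_m-\chi_k)$ has sub-Gaussian scale at most $Cw_i(\tau)$:

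- The increment of $X$ has scale $C\tau^{k_i+1/2}$ by (8).
- The two residual terms are at most $C(\tau^{k_i}+\delta)\sqrt h$.
- The first two terms of (20), and the errors with $\theta_l\le\tau$, have total scale $C\delta\sqrt\tau$.
- If $\theta_l>\tau$, there are at most two errors of type $l$. Since $\lambda_i(s)b_{l,m}=\mathbf 1_{i=l}+O(\max\{\tau,\theta_i\})$, each contributes at most $C(\rho_i+\delta\max\{\tau,\theta_i\})$.

A union bound over polynomially many indices proves (G3). We now fix shifts for which the $\mathbb Q$-probability that (G1)–(G3) fail is negligible.

#### Step 2: Placing the states

For Part 1, fix an integer $S\ge2$. Put $K=\lceil\delta^{-\beta/S}\rceil$, $h=K^{-S}$, and $\tau_j=hK^j$. Define $\mathrm{vol}(\tau)=\prod_iw_i(\tau)/\rho_i$. Then

$$\mathrm{vol}(\tau)\le(\tau/h)^d\qquad(h\le\tau\le1).\tag{21}$$

Indeed, the logarithm of the ratio of the two sides is convex in $\log\tau$. It is zero at $\tau=h$. At $\tau=1$, it is at most $\Gamma\log(1/\delta)-(d-r/2)\log(1/h)\le0$.

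For $1\le j<S$ and $p\ge0$, let $T_{j,p}$ have rows $\lambda_i(p\tau_j)/w_i(\tau_j)$. At time $p\tau_j$, record the *label* $\mathsf a_{j,p}=\lfloor T_{j,p}\chi\rfloor\in\mathbb Z^n$ of the current register. For $p=-1$, copy the matrix and label for $p=0$.

A *state* at step $m$ consists of a register $\chi\in\mathcal L_m$ and the two latest labels of each level. Let $\mathcal M_m$ be the set of all such tuples with $|\chi|\le\Lambda$ and $|T_{j,p}\chi-\mathsf a_{j,p}|_\infty\le\Lambda$ for every stored label. By (G2) and (G3), the actual state belongs to $\mathcal M_m$.

We next count states. If $|t'-s|\le3\max\{\tau,\theta_i\}$, then

$$|\lambda_i(t')x|\le Cw_i(\tau)\max_l\frac{|\lambda_l(s)x|}{w_l(\tau)}\qquad(x\in\mathbb R^n).\tag{22}$$

To check this, use (8). If $k_l<k_i$, then $\max\{\tau,\theta_i\}^{k_i-k_l}w_l(\tau)\le w_i(\tau)$. If $k_l\ge k_i$ and $\tau\ge\theta_l$, then $w_l(\tau)\le w_i(\tau)$. In the remaining case, $w_l(\tau)\le C\delta$, and (17) applies.

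By (22), a given level-$j$ label is compatible with at most $(C\Lambda)^n\mathrm{vol}(\tau_j)$ registers. Each register is compatible with at most $(3\Lambda)^{2nS}$ tuples of labels. By (21), at most $\Lambda^{C_S}K^{jd}$ states share a given level-$j$ label, and $|\mathcal M_m|\le\Lambda^{C_S}K^{Sd}$. Here $C_S$ may depend on $S$.

Choose independent uniform points $U_{j,p}(\mathsf a)\in[0,1]^d$. Write $t_m/\tau_j=p_j+\vartheta_j$ with $p_j\in\mathbb Z$ and $0\le\vartheta_j<1$. Give the state $\mathsf s$ the position

$$\pi_m(\mathsf s)=\sum_{j=1}^{S-1}K^j\Big[(1-\vartheta_j)U_{j,p_j-1}(\mathsf a_{j,p_j-1})+\vartheta_jU_{j,p_j}(\mathsf a_{j,p_j})\Big].$$

Every transition changes each summand by at most $1$ in the maximum norm. It therefore moves the position by at most $S$.

Let $\mathsf n$ be the number of states of $\mathcal M_m$ in a given unit cube. At each level, call the label with the larger weight *dominant*, breaking ties in a fixed way. Expand $\mathbb E\mathsf n^p$ as a sum over tuples $(\mathsf s_1,\dots,\mathsf s_p)$. For $\mathsf s_q$, let $j$ be the highest level at which its dominant label differs from those of all earlier states. Put $j=0$ if there is no such level.

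If $j\ge1$, the corresponding point $U$ appears in no earlier position. Given all the other points, $\mathsf s_q$ lands in the cube with probability at most $(2K^{-j})^d$. This bound is trivial for $j=0$. There are at most $q\Lambda^{C_S}K^{(j+1)d}$ choices of $\mathsf s_q$, because either $j=S-1$ or it shares a level-$(j+1)$ label with an earlier state. Summing over $j$ and iterating in $q$,

$$\mathbb E\mathsf n^p\le p!\,(\Lambda^{C_S}K^d)^p.$$

Thus $\mathsf n$ has an exponential tail. There are only polynomially many relevant cubes and steps. We can therefore fix the points $U$ so that, at every step, every unit lattice cube contains at most

$$\mathsf B=\lceil\Lambda^{C_S+2}K^d\rceil\tag{23}$$

states.

#### Step 3: Realizing the transitions

In this step, exponents of $\mathsf B$ do not depend on $S$. Put $D=40\Lambda\ell$ and $D'=\mathsf B^{C_0}D$, with the integer $C_0$ chosen below. The points of $D\mathbb Z^d$ are *slots*, and the points of $D'\mathbb Z^d$ are *sites*. A site owns the cube of side $D'$ centered on it.

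Replace each unit cube of Step 2 by a block of $(2\mathsf B)^d$ sites. Give each state its own site in its block, using disjoint sites for even and odd $m$. For small $\delta$, a transition moves the site by at most $\mathsf B^2D'$. Put a single state for step $-1$ in the block of the actual initial state, keep only its actual transition, and translate its site to the origin.

We maintain the following invariant while (G1)–(G3) hold:

$$z_{t_m}=(\text{site of the state at step }m-1)+(a_m^-,a^\perp),\qquad |a^\perp|_\infty\le5\Lambda\ell.\tag{24}$$

Given the old state, (19) has the form $a_m=a_m^--o-\ell q$. Here $o$ is determined by the old state and satisfies $|o|_\infty\le\ell/2$. The vector $q\in\mathbb Z^r$ satisfies $|q|_\infty\le3\Lambda$. A pair consisting of an old state and $q$ is called a *packet*. It determines the new state.

At most $\mathsf B^C$ packets start within distance $10\mathsf B^2D'$ of any point, with $C$ independent of $C_0$. Choose $C_0>C+2$. We divide the step into three phases of length $h/3$.

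*Cutting.* For $0\le s\le h/3$, let

$$\psi(s)=\ell+(D-\ell)\frac{\sqrt{s+s_0}-\sqrt{s_0}}{\sqrt{h/3+s_0}-\sqrt{s_0}}.$$

Relative to the old site, give packet $q$ the center $\big((1-3s/h)o+\psi(s)q,\,0\big)$. In the cube of that site, let $v$ be the velocity of the nearest center.

While the memory follows its own packet, its first $r$ coordinates relative to the center are exactly $a_m+\bar Y_{t_m+s}-\bar Y_{t_m}$. By (G1), their maximum norm is at most

$$\ell/2-2\Lambda\sqrt{s_0}+\Lambda\sqrt{s+s_0}<\psi(s)/2.$$

The memory therefore never changes packet. The centers end at distinct slots. Since $\int\dot\psi^2ds\le C\Lambda^2\log(h/s_0)$, this phase has $\int\sup_z|v|^2dt\le C\Lambda^6$.

*Transport.* Discard the packets whose new state is not in $\mathcal M_m$. Send packets with the same new state to distinct slots of the form

$$(\text{new site})+(0,\dots,0,jD),\qquad 1\le j\le\mathsf B^C.$$

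Each route first moves diagonally to the shifted grid $D(\mathbb Z+\frac12)^d$, follows a shortest path along its edges, and then moves diagonally to its destination. Since $d\ge2$, the route stays at maximum-norm distance at least $D/2$ from every other slot.

Color the packets greedily with $\mathsf B^{O(1)}$ colors so that packets starting within $10\mathsf B^2D'$ have different colors. Move one color at a time, in equal time intervals and at constant speed. Distinct centers then remain at least $D/2$ apart. Within distance less than $D/4$ of a center, let $v$ be its velocity. The offset of the memory is at most $7\Lambda\ell<D/4$, so it follows its packet.

*Merging.* In the cube of each new site, set the first $r$ components of $v$ to zero. Let the other components be $-\Lambda^2/h$ times the offset from the site. Since $d>r$, this contracts the direction in which the destination slots differ.

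The initial offset in these components is multiplied by $e^{-\Lambda^2/3}$ and becomes smaller than $\ell$. By (G1) and integration by parts, the noise contributes at most $4\Lambda\ell$. The memory stays in the cube, and (24) holds at $t_{m+1}$.

Set $v=0$ wherever it has not been defined. The drift is bounded and Borel. By pathwise uniqueness, the path just described is the solution of (3) until one of (G1)–(G3) fails. Each step contributes at most $\mathsf B^{O(1)}\ell^2/h=\mathsf B^{O(1)}$ to $\int\sup_z|v|^2dt$. Thus, with $C$ independent of $S$,

$$\mathcal E\le\mathsf B^{C}/h\le\delta^{-\beta-C/S+o(1)}.\tag{25}$$

In every phase, $(t,z_t)$ determines both $\chi_m$ and $a_m+\bar Y_t-\bar Y_{t_m}$. It therefore determines $\hat X_t$. Define $u(t,z)=f(t)\hat X_t$ by this reading. Set $u=0$ if the reading is undefined or has norm larger than $1/\delta$.

#### Step 4: Closing the loop

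Let $\varsigma$ be the first time that one of (G1)–(G3) fails. Before $\varsigma$, we have $|u-fX|\le C\Lambda\delta$. By (5) and integration by parts,

$$|\hat x_t|\le C\big(1+\sup_{s\le t}|Y_s|\big)\qquad(t\le\varsigma).$$

By (4) and Gronwall's inequality, $\sup_{t\le\varsigma\wedge1}|Y_t|$ has a Gaussian tail under $\mathbb P$, uniformly in $\delta$. Stop also when $|Y|$ reaches $a\ge1$. Girsanov's theorem and Cauchy–Schwarz give

$$\mathbb P(\varsigma\le1)\le Ce^{-ca^2}+e^{Ca^2}\,\mathbb Q(\varsigma\le1)^{1/2}.$$

Taking $a^2$ to be an arbitrarily large multiple of $\Lambda$ shows that this probability is negligible. Since $|u|\le1/\delta$, we have $\mathbb E\sup_t|X_t|^4\le C\delta^{-4}$. Hence $\mathcal D\le C\Lambda^2\delta^2$.

Run the construction with $\delta/\Lambda^2$ in place of $\delta$. Since $S$ in (25) is arbitrary, **Part 1** follows.

#### The case $d=1$

Use Step 1 with $1/h=\lceil1/\delta\rceil$. Let the state be the entire sequence $(q_0,\dots,q_m)$, and give it the site

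$$\sum_{k\le m}q_kD_k,\qquad D_k=D\lceil10\Lambda\rceil^{1/h-k}.$$

Since $|q_k|\le3\Lambda$, the sites at step $m-1$ are distinct multiples of $D_{m-1}$. Each owns the interval of that length centered on it.

At step $m$, perform only the cutting phase, with final spacing $D_m$, and then set $v=0$. The memory stays in its interval, and each center arrives at its new site. The effort is at most $\exp(Ch^{-1}\log\Lambda)$. Step 4 applies unchanged and proves **Part 2**.

#### The case $d=r\ge2$

Again take $1/h=\lceil1/\delta\rceil$. Let the states be the points $\chi\in\delta^2\mathbb Z^n$ with $|\chi|\le\Lambda$, starting from the rounding of $\mu_0$. There are polynomially many of them, so we may put them all in one block, with $\mathsf B=\lceil\delta^{-C}\rceil$.

During the first $\delta^6$ units of each step, run Step 3 with $h$ replaced by $\delta^6$. Use $\ell=\delta^3$, $o=0$, and $|q|_\infty\le\delta^{-3}$, and contract all coordinates in the merging phase. For the rest of the step, set $v=0$.

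Under $\mathbb Q$, the offset at the next cut contains an independent Gaussian increment of variance at least $h/2$. It is therefore within $2\Lambda\sqrt{s_0}$ of a cell boundary with negligible probability. Outside this event and a negligible event of large noise, Step 3 gives

$$\ell q=Y_{t_m}-Y_{t_{m-1}}+O(\Lambda\delta^3).$$

Let the new state be the rounding of $\chi+g(t_m)\ell q$. The errors are $O(\delta^2)$ per step and $O(\delta)$ in total. The Riemann sum differs from $\int g\,dY$ by at most $\Lambda\delta$ outside a negligible event.

Output $f(t)\chi_m$ during the three phases. Afterwards, output $f(t)\big(\chi_m+g(t_m)(z_t-\text{site})\big)$. Truncate $u$ as before. Until the first failure, the output error is $O(\Lambda\delta)$. The effort is polynomial in $1/\delta$, and Step 4 proves **Part 3**. ∎

### D. Proof of Theorem 3

Every controller satisfies either $\mathcal D>\delta^2$ or $\mathcal E\ge E(\delta)$. By (6),

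$$c\min\{\delta^2,\epsilon E(\delta)\}\le\Delta(\epsilon)\le C\big(\delta^2+\epsilon E(\delta)\big).$$

We insert Theorems 1 and 2. The choice $\delta=\epsilon^{1/(2+\beta)}$ gives the lower bound for $d\ge2$ and the upper bound for $d>r$. For $d=r\ge2$, a small power of $\epsilon$ gives the upper bound.

For $d=1$, take $\delta=c'/\log(1/\epsilon)$ with small $c'$ in the lower bound. In the upper bound, take $\delta=(\log(1/\epsilon))^{-1+a}$ with arbitrarily small $a>0$. ∎

### E. Proof of Theorem 4

Consider an affine controller with $\mathcal D\le\delta^2$. The function of Lemma 2 is then affine:

$$\phi(t,z,\hat x)=F_tz+\tilde F_t\hat x+\phi_0(t).$$

By (12), $|\tilde F_t|\le C\delta$. By (11),

$$dN_t=\big(F_t+(\tilde F_tG-g,\,O)\big)dW_t.$$

The Itô isometry gives a time $t\in\mathcal I$ with $|F_t-(g(t),O)|\le C\delta$. For every unit row vector $w$, (11) also gives

$$\operatorname{Var}(wX_t)^{1/2}\le C|wF_t|\,\bar{\mathcal E}^{1/2}+C\delta .$$

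Under $\mathbb Q$, the density of $wX_t$ is bounded, by (9). By (E1) and (E2), this variable cannot lie in a very short interval with $\mathbb P$-probability $3/4$. The left side above is therefore at least $c$.

Taking $w=\lambda_n(t)$ gives $|wF_t|\le C\delta$, so $\bar{\mathcal E}\ge c\delta^{-2}$ for small $\delta$. By (6), $\Delta_{\rm aff}(\epsilon)\ge c\sqrt\epsilon$. If $d<n$, we can instead take $wF_t=0$. This forces $\delta\ge c$, so $\Delta_{\rm aff}(\epsilon)\ge c$.

For $d<n$, the ratio diverges because $\Delta(\epsilon)\to0$. For $d\ge n$, we have $d>r$ and $\Gamma\le\frac32(n-r)$. Hence $\beta\le3/2$ and $\alpha\ge4/7>1/2$, so the ratio diverges again. ∎
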